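\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Composite Neyman--Pearson Testing of a Polygonal Null: The Exact Worst-Case Gain Exponent and the Failure of Two-Threshold Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Dulek and Gezici showed that two thresholds suffice to maximize a nonlinearly weighted average detection probability when the null is an interval in a one-parameter exponential family. This paper examines two parameters. The null is a convex polygon, the worst-case false-alarm probability is at most $\alpha$, and the prior on the alternative is supported at distance at least $\eta$ from the null. For a smooth increasing weighting and an exponential family whose Lebesgue density is bounded below on some open set, the optimal rule under the worst prior improves on a data-independent coin toss by
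\[
\exp\{-(8G/\pi^3+o(1))\log^2(1/\eta)\},\qquad \eta\to0,
\]
where $G$ is Catalan's constant. The constant does not depend on the polygon, the family, the level or the weighting. For a bivariate normal mean, there is a prior under which every deterministic level-$\alpha$ rule with at most $c\log(1/\eta)$ thresholds on each axis-parallel line is strictly worse than the coin toss. This order is sharp for axis-parallel rectangles and rational $\alpha$.
\end{abstract}

\begin{IEEEkeywords}
Composite hypotheses, least-favorable distribution, threshold rules, unbiased tests, amoebas.
\end{IEEEkeywords}

\section{Introduction}

Many detection problems ask whether an unknown parameter has left a tolerance region. In the Neyman--Pearson (NP) formulation, the false-alarm probability is bounded by $\alpha$ throughout that region. A uniformly most powerful rule rarely exists \cite{LR}, so the detection probability is commonly averaged over a prior on the alternative. Motivated by behavioral models of decision making, Song, Dulek and Gezici \cite{SDG} apply a nonlinear weighting $g$ before averaging. They prove that an optimal rule compares two mixture densities, one of which involves a least-favorable distribution on the null \cite[Theorem~10]{SDG}. For an interval null in a one-parameter exponential family, their description becomes explicit. Whatever the prior and the increasing weighting, an optimal rule places two thresholds on the sufficient statistic, and its worst false-alarm probability occurs at an endpoint \cite[Theorem~11]{SDG}. The design therefore reduces to a search over one number.

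We ask whether such a description, uniform in the prior, survives when two quantities are monitored, so that the interval becomes a rectangle or another convex polygon. Corners are known to cause difficulties. Lehmann \cite{Lehmann} showed that an orthant null has no nontrivial unbiased test under regularity conditions. Later work treats tests of minimal bias for cones \cite{Dumbgen}, approximately unbiased tests for nonsmooth regions \cite{Shimodaira}, and the poor power of tests that are similar on the boundary \cite{Andrews}. McCormack \cite{McCormack} characterizes the existence of unbiased multinomial tests through separating polynomials, and settles the case of polytope nulls. The nonexistence results concern alternatives that touch the null. They do not say how much can be gained across a small gap, or how complicated a rule must be to gain anything. Minimax separation rates for convex nulls \cite{BCG} address the opposite regime, in which the gap is large enough for small error probabilities.

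A related question arises for perceptrons. Minsky and Papert \cite{MP} showed that the conjunction of two majorities on $n$ bits is not the sign of a polynomial of bounded degree. The degree needed is $\Theta(\log n)$. The upper bound \cite{BRS} uses Newman's rational approximation \cite{Newman}, and the lower bound is due to Sherstov \cite{Sherstov}, improving on \cite{OS}. We meet the same sign pattern, negative on one quadrant and positive on the other three. Power functions have no degree bound, however, and the quantity that we need is the margin of separation. We find its exponent, including the leading constant, using the theory of amoebas \cite{PR,MR}.

Let $\eta$ be the gap between the null and the support of the prior. All our results concern small $\eta$, and are as follows.
\begin{enumerate}
\item In Section~\ref{sec:structure}, we bound a holomorphic function near the origin when it has the above sign pattern away from the axes (Lemma~\ref{lem:upper}). We also construct polynomials that attain the bound in the exponent (Lemma~\ref{lem:construct}).

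\item In Section~\ref{sec:gain}, we consider any convex polygon in a two-parameter exponential family, under Assumptions~\ref{as:model} and~\ref{as:g} below. The gain of the optimal rule over a coin toss, under the worst prior, is $\exp\{-(8G/\pi^3+o(1))\log^2(1/\eta)\}$ (Theorem~\ref{thm:gain}). For an ellipse it is of order $\eta$. This is a quantitative form of Lehmann's obstruction. To our knowledge, even the order $\log^2(1/\eta)$ of the exponent is new.

\item In Section~\ref{sec:thresholds}, we show that for a bivariate normal mean, no fixed number of thresholds can replace the two in \cite[Theorem~11]{SDG}. Under a suitable prior, a deterministic rule needs more than $c\log(1/\eta)$ thresholds on some line merely to match the coin toss (Theorem~\ref{thm:lower}). The least-favorable distribution then needs at least this order of support points (Corollary~\ref{cor:lfd}). For axis-parallel rectangles and rational $\alpha$, one rule with $O(\log(1/\eta))$ thresholds beats the coin toss under all priors (Theorem~\ref{thm:grid}).
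\end{enumerate}

\section{Problem Formulation}

The observation $Y\in\R^2$ has Lebesgue density
\[
f_\theta(y)=h(y)e^{\theta\cdot y}/Z(\theta),\qquad Z(\theta)=\int h(y)e^{\theta\cdot y}\,dy,\qquad \theta\in\Theta\subset\R^2,
\]
and we test $\theta\in\Theta_0$ against $\theta\in\Theta\setminus\Theta_0$.

\begin{assumption}\label{as:model}
The set $\Theta$ is compact and lies in the interior of $\{Z<\infty\}$. The function $h\ge0$ is bounded below by a positive constant on some non-empty open set. The null $\Theta_0$ is a closed convex polygon with non-empty interior, contained in the interior of $\Theta$.
\end{assumption}

A rule is a measurable map $\delta:\R^2\to[0,1]$, with power function $p(\theta;\delta)=\int\delta f_\theta\,dy$. Fix $\alpha\in(0,1)$, and let $\Delta_\alpha$ be the set of rules with $p(\theta;\delta)\le\alpha$ on $\Theta_0$. For a prior $\Lambda_1$ on the alternative, the problem of \cite[Section~VI]{SDG} is to maximize over $\Delta_\alpha$ the \emph{gain}
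\begin{equation}\label{eq:gain}
J(\delta;\Lambda_1):=\int g(p(\theta;\delta))\,\Lambda_1(d\theta)-g(\alpha).
\end{equation}
We have subtracted $g(\alpha)$ so that the coin toss $\delta\equiv\alpha$ has gain zero.

\begin{assumption}\label{as:g}
The function $g$ is continuous on $[0,1]$ and has a continuous, positive derivative on $(0,1)$. Moreover, $g''(\alpha)$ exists.
\end{assumption}

Only the existence of $g''(\alpha)$ is added to the conditions of \cite[Theorem~11]{SDG} on $g$. The identity, the power weightings and the prospect-theoretic weighting used in the numerical examples of \cite{SDG} all qualify.

For $\eta>0$, define
\[
\Theta_\eta:=\{\theta\in\Theta:\dist(\theta,\Theta_0)\ge\eta\},\qquad
V(\eta):=\inf_{\Lambda_1}\ \sup_{\delta\in\Delta_\alpha}J(\delta;\Lambda_1),
\]
where the infimum is over probability measures on $\Theta_\eta$. Throughout,
\[
L:=\log\frac1\eta,\qquad G:=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad c_*:=\frac{8G}{\pi^3}\approx0.2363 .
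\]
Asymptotic notation refers to $\eta\to0$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, $\alpha$, $g$ and other quantities that have been fixed, but not on $\eta$ or $\delta$. A real polynomial depending on $\eta$ is called \emph{moderate} if its degree is $O(L)$ and the sum of the absolute values of its coefficients is at most $e^{O(L)}$.

\section{Structural Results}\label{sec:structure}

Near a vertex, affine coordinates $x=(x_1,x_2)$ turn $\Theta_0$ into the negative quadrant. The first lemma limits every holomorphic function that separates this quadrant from the other three.

\begin{lemma}\label{lem:upper}
Let $P$ be holomorphic on a neighborhood of the closed unit bidisc, bounded by $1$ in modulus on the bidisc, and real at its real points. Let $\ell>0$. Suppose that, for real $x$ with $e^{-\ell}\le|x_1|,|x_2|\le1$,
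\begin{equation}\label{eq:signs}
P(x)\le0\ \text{ if }x_1,x_2<0,\qquad P(x)\ge0\ \text{ otherwise}.
\end{equation}
Then, for $0<r<1$ and $|x_1|,|x_2|\le re^{-\ell}$,
\[
|P(x)|\le\exp\Big\{-c_*\ell^2\Big(\frac{1-r}{1+r}\Big)^2\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The second lemma shows that $c_*$ cannot be increased. It also controls the sign near the axes, as the false-alarm constraint requires.

\begin{lemma}\label{lem:construct}
Fix $\varepsilon>0$ and $\rho\in(0,1/2)$. There is $\gamma>0$ such that, for all sufficiently small $\eta$, there are moderate polynomials $A$ and $E$ with the following properties on $[-1/2,1/2]^2$.
\begin{enumerate}[label=\roman*)]
\item $|A|\le E$. Further, $A\le-\gamma E$ where $\max\{x_1,x_2\}\le0$, and $A\ge\gamma E$ where $\max\{x_1,x_2\}\ge\eta$.
\item $E\ge e^{-(c_*+\varepsilon)L^2}$. Further, $E\ge e^{-\varepsilon L^2}$ where $\max\{|x_1|,|x_2|\}\ge\rho$.
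\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:construct}.
\end{proof}

\begin{remark}
The two bounds meet for the following reason. The average of $\log|P|$ over a torus is a convex function of the logarithms of the two radii. The signs in \eqref{eq:signs} force a zero on each torus in the given range. An inequality of Passare and Rullg\aa rd \cite{PR} then bounds the Hessian determinant of this convex function below by $\pi^{-2}$. Conversely, a smooth increasing convex function with determinant above $\pi^{-2}$ yields a polynomial with the required signs. Thus $c_*$ is the depth of the solution of $\det D^2U=\pi^{-2}$ on $[-1,1]^2$ with zero boundary values.

Up to linear changes of variables and scale, $U$ is the surface tension of domino tilings \cite{CKP,KOS}. The coefficient signs in our construction are borrowed from Harnack curves, which are extremal for the Passare--Rullg\aa rd inequality \cite{MR}. The properties of $U$ and of these signs that we need are verified directly.
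\end{remark}

\section{Worst-Case Gain under Supremum False-Alarm Control}\label{sec:gain}

\begin{theorem}\label{thm:gain}
Under Assumptions~\ref{as:model} and~\ref{as:g},
\[
\lim_{\eta\to0}\frac{\log V(\eta)}{\log^2(1/\eta)}=-\frac{8G}{\pi^3}.
\]
More precisely, the following hold for all sufficiently small $\eta$.
\begin{enumerate}[label=\roman*)]
\item There is a finitely supported prior $\Lambda_1$ on $\Theta_\eta$ such that
\[
J(\delta;\Lambda_1)\le\exp\{-c_*L^2+CL\log L\}\quad\text{for every }\delta\in\Delta_\alpha .
\]
\item There is a rule $\delta_\eta\in\Delta_\alpha$, not depending on $g$, such that
\[
\min_{\theta\in\Theta_\eta}p(\theta;\delta_\eta)\ge\alpha+\exp\{-(c_*+o(1))L^2\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\begin{remark}
The objective \eqref{eq:gain} need not be concave in $\delta$. To prove part i), we majorize $g$ by an exponential, apply Lemma~\ref{lem:upper} to mixtures of exponentiated power functions, and obtain the prior by separation. For part ii), we join one copy of Lemma~\ref{lem:construct} per vertex and realize the resulting polynomial through a small perturbation of the coin toss.
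\end{remark}

\begin{remark}
The rate is caused by the corners. If $\Theta_0$ is a solid ellipse, then applying \eqref{eq:realize} below to its defining quadratic gives $V(\eta)\ge c\eta$. A point prior at distance $\eta$ gives $V(\eta)\le C\eta$. The same argument applies to an interval null for a scalar normal mean.
\end{remark}

\section{Normal Distributions: The Number of Thresholds}\label{sec:thresholds}

In this section $Y\sim N(\theta,I_2)$.

\begin{definition}
A rule is a \emph{$k$-threshold rule} if it takes values in $\{0,1\}$ and every horizontal or vertical line can be cut at $k$ or fewer points so that the rule is constant on each remaining open interval. The cut points may depend on the line.
\end{definition}

Every rule with a convex acceptance region is a $2$-threshold rule, including the generalized likelihood ratio test. Comparing a polynomial of degree $k$ with a constant gives a $k$-threshold rule.

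\begin{theorem}\label{thm:lower}
Let $Y\sim N(\theta,I_2)$, and let Assumptions~\ref{as:model} and~\ref{as:g} hold. There is $c_0>0$ such that, for all sufficiently small $\eta$, some finitely supported prior $\Lambda_1$ on $\Theta_\eta$ satisfies
\[
J(\delta;\Lambda_1)<0
\]
for every $k$-threshold rule $\delta\in\Delta_\alpha$ with $k\le c_0\log(1/\eta)$. In particular, no such rule is optimal.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By \cite[Theorem~10]{SDG}, there are $\kappa\ge0$, a least-favorable distribution $\widetilde\Lambda_0$ on $\Theta_0$, and an optimal rule $\delta^*$ that equals $1$ where
\begin{equation}\label{eq:SDG}
\int g'(p(\theta;\delta^*))f_\theta(y)\,\Lambda_1(d\theta)-\kappa\int f_\theta(y)\,\widetilde\Lambda_0(d\theta)
\end{equation}
is positive and $0$ where it is negative. One might hope that the vertices of the polygon take over the role of the endpoints of the interval. The next result rules this out.

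\begin{corollary}\label{cor:lfd}
For the prior in Theorem~\ref{thm:lower}, every $\widetilde\Lambda_0$ that represents an optimal rule through \eqref{eq:SDG} has more than $(c_0/2)\log(1/\eta)$ support points.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The logarithmic order in Theorem~\ref{thm:lower} cannot be increased in general.

\begin{theorem}\label{thm:grid}
In the setting of Theorem~\ref{thm:lower}, let $\Theta_0$ be an axis-parallel rectangle and let $\alpha$ be rational. For all sufficiently small $\eta$, there is a $k$-threshold rule $\delta\in\Delta_\alpha$ with $k\le C\log(1/\eta)$ and $p(\theta;\delta)>\alpha$ on $\Theta_\eta$. Hence $J(\delta;\Lambda_1)>0$ for every prior on $\Theta_\eta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

\begin{remark}
The rule in Theorem~\ref{thm:grid} quantizes each coordinate separately and combines the two outputs through a fixed table. It is not claimed to be optimal. Theorems~\ref{thm:lower} and~\ref{thm:grid} determine the order of the number of thresholds needed to beat the coin toss, and for optimal rules they give only a lower bound. The priors in Theorems~\ref{thm:gain} and~\ref{thm:lower} need not coincide.
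\end{remark}

\section{Conclusion}

The two-threshold theorem of \cite{SDG} does not extend to a polygonal null for a bivariate normal mean, even if two is replaced by any other constant. Under our assumptions, the gain that can be guaranteed across a gap $\eta$ is positive but smaller than every power of $\eta$, and its exponent has the same leading constant for all polygons and families considered. The corresponding constant for polytopes in higher dimensions remains open.

\appendices

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

For a convex function $N$, its Monge--Amp\`ere measure $\mathrm MN$ assigns to a Borel set the area of its image under the subdifferential. If $N$ is smooth, the density of $\mathrm MN$ is $\det D^2N$. We use two known results.

\begin{itemize}
\item \emph{Passare--Rullg\aa rd inequality} (\cite{PR}; see also \cite[Corollary~2]{MR}). For a non-zero polynomial $P$ in two variables, the Ronkin function
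\[
N_P(s)=\frac1{4\pi^2}\int_{[0,2\pi]^2}\log|P(e^{s_1+it_1},e^{s_2+it_2})|\,dt
\]
is finite and convex on $\R^2$. The measure $\mathrm MN_P$ is at least $\pi^{-2}$ times Lebesgue measure on the amoeba $\{(\log|x_1|,\log|x_2|):x\in(\mathbb C\setminus\{0\})^2,\ P(x)=0\}$.

\item \emph{Comparison principle} \cite[Theorem~1.4.6]{Gutierrez}. Let $N$ and $U$ be convex and continuous on the closure of a bounded convex domain. If $\mathrm MN\ge\mathrm MU$ inside and $N\le U$ on the boundary, then $N\le U$ throughout.
\end{itemize}

\begin{lemma}\label{lem:U}
There is a continuous convex function $U$ on $[-1,1]^2$ that is even in each variable, zero on the boundary and smooth inside, with $\det D^2U=\pi^{-2}$ and $U(0)=-c_*$.
\end{lemma}
\begin{proof}
On $[-\pi/2,\pi/2]^2$, set
\[
u(s,t)=-\int_s^{\pi/2}\arsinh(\tan w\cos t)\,dw .
\]
The integrand is odd in $w$ and dominated by the integrable function $|\arsinh(\tan w)|$. So $u$ is continuous, even in each variable and zero on the boundary. Inside the square, differentiation gives $u_s=\arsinh(\tan s\cos t)$ and
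\[
u_t=\int_s^{\pi/2}\frac{\sin w\sin t}{\sqrt{1-\sin^2w\sin^2t}}\,dw=\arsinh(\tan t\cos s).
\]
Therefore
\[
D^2u=\frac1{\sqrt{1-\sin^2s\sin^2t}}
\begin{pmatrix}\cos t/\cos s&-\sin s\sin t\\-\sin s\sin t&\cos s/\cos t\end{pmatrix},
\]
which is positive definite with determinant $1$. The substitution $\tau=\arsinh(\tan w)$ gives $u(0,0)=-\int_0^\infty\tau/\cosh\tau\,d\tau=-2G$. Take $U(z)=4\pi^{-3}u(\pi z/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
First let $P$ be a polynomial for which the inequalities in \eqref{eq:signs} are strict.

We claim that its amoeba contains $[-\ell,0]^2$. If some $s$ in this square is not in the amoeba, then $t\mapsto P(e^{s_1+it_1},e^{s_2+it_2})$ has a continuous argument $\varphi$ on $\R^2$ with $\varphi(0)=0$. Since $P$ has real coefficients, $\varphi(-t)=-\varphi(t)$. Increasing $t_i$ by $2\pi$ increases $\varphi$ by $2\pi m_i$ for a fixed integer $m_i$. These two facts give
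\[
\varphi(\pi,0)=\pi m_1,\qquad\varphi(0,\pi)=\pi m_2,\qquad\varphi(\pi,\pi)=\pi(m_1+m_2).
\]
By \eqref{eq:signs}, $m_1$ and $m_2$ are even while $m_1+m_2$ is odd. This contradiction proves the claim.

By subharmonicity, $N_P$ is non-decreasing in each variable. Hence
\[
N(z):=\ell^{-2}N_P\big(\ell(|z_1|-1),\ \ell(|z_2|-1)\big)
\]
is convex and continuous on $[-1,1]^2$, and $N\le0$. The scaling preserves the density of the Monge--Amp\`ere measure. So the Passare--Rullg\aa rd inequality gives $\mathrm MN\ge\mathrm MU$ on each open quadrant of the square. The same holds on the axes, where $\mathrm MU$ has no mass. The comparison principle gives $N(0)\le U(0)$, that is,
\[
N_P(-\ell,-\ell)\le-c_*\ell^2 .
\]
For $|x_1|,|x_2|\le re^{-\ell}$, the value $\log|P(x)|$ is at most the iterated Poisson integral of $\log|P|$ over the torus with both radii $e^{-\ell}$. Each Poisson kernel is at least $(1-r)/(1+r)$, and $\log|P|\le0$. The stated bound follows.

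For a general $P\not\equiv0$, let $P_\tau(x)$ be the average of $P(t_1x_1,t_2x_2)$ over $t\in[1-\tau,1]^2$. Since $P$ vanishes on no real open set, $P_\tau$ has strict signs for $e^{-\ell}/(1-\tau)\le|x_1|,|x_2|\le1$. Its Taylor polynomials converge uniformly on the closed bidisc, so they eventually have the same strict signs. Apply the first case to them, after normalization by factors tending to $1$, with $\ell+\log(1-\tau)$ in place of $\ell$. Let the degree tend to infinity, and then let $\tau\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:construct}}\label{app:construct}

We begin with a positivity property. It rests on a classical type of identity for the squared modulus of a theta series.

\begin{lemma}\label{lem:theta}
If $Q$ is a positive definite $2\times2$ matrix with $\det Q<\pi^2$, then
\[
\vartheta_Q(a):=\sum_{j\in\Z^2}(-1)^{j_1j_2}e^{-(j-a)^\top Q(j-a)/2}>0\qquad\text{for all }a\in\R^2 .
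\]
\end{lemma}
\begin{proof}
Put $Q_0=\pi Q/\sqrt{\det Q}$. Since $\det Q_0=\pi^2$, we can write $w^\top Q_0w=\pi rw_1^2+\pi(w_2+qw_1)^2/r$ with $r>0$ and $q\in\R$. Fix $j_1=n$ and apply Poisson summation in $j_2$. This gives
\[
\vartheta_{Q_0}(a)=\sqrt{2r}\sum_{n,m\in\Z}\exp\Big\{-\frac{\pi r}2\big[(n-a_1)^2+(2m-n)^2\big]-i\pi(2m-n)\big(a_2-q(n-a_1)\big)\Big\}.
\]
Set $u=m-a_1/2$ and $u'=n-m-a_1/2$. Then $n-a_1=u+u'$ and $2m-n=u-u'$, and the sum factors:
\[
\vartheta_{Q_0}(a)=\sqrt{2r}\,\Big|\sum_{u\in\Z-a_1/2}e^{-\pi(r-iq)u^2-i\pi a_2u}\Big|^2 .
\]
So $\vartheta_{Q_0}$ is continuous, non-negative and not identically zero. The matrix $Q^{-1}-Q_0^{-1}$ is positive definite, and $\vartheta_Q$ is a positive multiple of the convolution of $\vartheta_{Q_0}$ with the centered normal density having this covariance. Hence $\vartheta_Q>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
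\emph{Step 1: the coefficients.} For $\lambda\in(0,1)$, let $F(z)=\lambda^{-3}U(\lambda z)$ on $[-1/\lambda,1/\lambda]^2$. On $[0,1]^2$, this function is non-positive and non-decreasing in each variable. Fix $\lambda$ so close to $1$ that
\begin{equation}\label{eq:F}
F(0,0)>-c_*-\varepsilon,\qquad F(1,0)>-\varepsilon,\qquad F(0,1)>-\varepsilon .
\end{equation}
The Legendre transform $\sigma(\xi)=\max_z\{\xi\cdot z-F(z)\}$ is finite and convex on $\R^2$. It is smooth near the compact set $\nabla F([0,1]^2)\subset[0,\infty)^2$. For $z\in[0,1]^2$ and $\xi=\nabla F(z)$,
\[
\nabla\sigma(\xi)=z,\qquad Q_z:=D^2\sigma(\xi)=(D^2F(z))^{-1},\qquad\det Q_z=\lambda^2\pi^2<\pi^2 .
\]
Let $\eta_0=\eta/L$, $T=\log(1/\eta_0)$ and $b=\lceil T^{1/4}\rceil$. Let $I$ be the set of $j\in\Z^2$ within distance $T^{1/4}$ of $T\nabla F([0,1]^2)$. Put
\[
m_j(x)=\exp\{T(j_1+j_2)-T^2\sigma(j/T)\}\,x_1^{j_1+2b}x_2^{j_2+2b},
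\]
\[
A_0=\sum_{j\in I}(-1)^{j_1j_2}m_j,\qquad E_0=\sum_{j\in I\cap(2\Z)^2}m_j,\qquad W=\sum_{j\in I}|m_j| .
\]
All exponents are at least $1$ and are $O(L)$. On $\R^2$ we have $|A_0|\le W$ and $0\le E_0\le W$.

\emph{Step 2: signs away from the axes.} Let $\eta_0\le|x_1|,|x_2|\le1$, and write $|x_i|=e^{T(z_i-1)}$ with $z\in[0,1]^2$. Put $\xi=\nabla F(z)$ and $H(x)=|x_1x_2|^{2b}e^{T^2F(z)}$. Since $F(z)=\xi\cdot z-\sigma(\xi)$,
\[
|m_j(x)|=H(x)e^{-B_z(j-T\xi)},\qquad B_z(w):=T^2\big[\sigma(\xi+w/T)-\sigma(\xi)-z\cdot w/T\big].
\]
By Taylor's theorem, $B_z(w)=w^\top Q_zw/2+O(T^{-1/4})$ for $\|w\|\le T^{1/4}$, uniformly in $z$. Since $B_z$ is convex and $B_z(0)=0$, it follows that $B_z(w)\ge c\|w\|$ for all $\|w\|\ge1$. Consequently, uniformly in $z$ and in weights $|\omega_j|\le1$,
\begin{equation}\label{eq:laplace}
\frac1{H(x)}\sum_{j\in I}\omega_j|m_j(x)|=\sum_{j\in\Z^2}\omega_je^{-(j-T\xi)^\top Q_z(j-T\xi)/2}+o(1).
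\end{equation}
In the quadrants $(+,+)$, $(-,+)$, $(+,-)$ and $(-,-)$, the $j$th term of $A_0$ has sign
\[
(-1)^{j_1j_2},\qquad(-1)^{j_1(j_2+1)},\qquad(-1)^{(j_1+1)j_2},\qquad-(-1)^{(j_1+1)(j_2+1)},
\]
respectively. Thus $A_0/H$ equals, up to $o(1)$, a value of $\vartheta_{Q_z}$ in the first three quadrants and a value of $-\vartheta_{Q_z}$ in the last. The function $\vartheta_{Q_z}(a)$ is continuous in $(z,a)$ and $(2\Z)^2$-periodic in $a$. By Lemma~\ref{lem:theta}, it has a positive minimum. Applying \eqref{eq:laplace} also to $E_0$ and $W$, we get
\begin{equation}\label{eq:comparable}
cH\le\pm A_0\le W\le CH,\qquad cH\le E_0\le W,
\end{equation}
with the minus sign exactly in the negative quadrant. In particular, $W(1,1)\le C$, so $A_0$ and $E_0$ are moderate.

\emph{Step 3: filling in the axes.} Let $S=\{\eta/3,2\eta/3\}^2$, and define the moderate polynomials
\[
A_1(x)=\sum_{s\in S}A_0(x-s),\qquad E(x)=\sum_{s\in S}E_0(x-s).
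\]
Given $x\in[-1/2,1/2]^2$, choose $s^*\in S$ to maximize both $|x_1-s_1|$ and $|x_2-s_2|$. Then $|x_i-s_i^*|\ge\eta/6\ge\eta_0$. Put $W^*=W(x-s^*)$. Because all exponents are at least $1$,
\begin{equation}\label{eq:shift}
W(x-s)\le W^*\prod_{i=1}^2\frac{|x_i-s_i|}{|x_i-s_i^*|}\le W^*\qquad(s\in S).
\end{equation}
Hence $cW^*\le E(x)\le4W^*$ and $|A_1(x)|\le4W^*$.

If $x_1,x_2\le0$, then \eqref{eq:comparable} applies to all four terms, and $A_1(x)\le-cW^*$. If $x_1\ge\eta$, then the term $s^*$ is at least $cW^*$, and each term with $|x_2-s_2|\ge\eta_0$ is positive. By \eqref{eq:shift}, every other term has modulus at most $6W^*/L$. So $A_1(x)\ge cW^*$ for small $\eta$. The case $x_2\ge\eta$ is symmetric. Part i) follows with $A=A_1/C$.

Finally, $E(x)\ge c(\eta/6)^{4b}e^{T^2F(z)}=\exp\{L^2F(z)-o(L^2)\}$, where $z$ corresponds to $x-s^*$. If $\max\{|x_1|,|x_2|\}\ge\rho$, then $\max\{z_1,z_2\}=1-o(1)$. Part ii) follows from \eqref{eq:F} and the monotonicity of $F$.
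\end{proof}

\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

We first replace $g$ by an entire function.

\begin{lemma}\label{lem:major}
There is $b>0$ such that $g(t)-g(\alpha)\le g'(\alpha)(e^{b(t-\alpha)}-1)/b$ for all $t\in[0,1]$.
\end{lemma}
\begin{proof}
Put $s=t-\alpha$. Assumption~\ref{as:g} gives $g(t)-g(\alpha)\le g'(\alpha)(s+Cs^2)$ on $[0,1]$. Take $b=6C$. If $bs\ge-2$, use $e^{bs}-1\ge bs+(bs)^2/6$. If $bs<-2$, monotonicity gives
\[
g(t)-g(\alpha)\le g'(\alpha)(-2/b+4C/b^2)<-g'(\alpha)/b,
\]
which again suffices.
\end{proof}

For $\delta\in\Delta_\alpha$, let $u_\delta(\theta)=e^{b(p(\theta;\delta)-\alpha)}-1$. Then
\begin{equation}\label{eq:major}
J(\delta;\Lambda_1)\le\frac{g'(\alpha)}b\int u_\delta\,d\Lambda_1 .
\end{equation}
These functions are uniformly bounded and uniformly Lipschitz on $\Theta$. Their closed convex hull $\mathcal C$ in $C(\Theta)$ is therefore compact. Fix a vertex $v$ of $\Theta_0$.

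\begin{lemma}\label{lem:flat}
There is $\varepsilon_\eta=\exp\{-c_*L^2+O(L\log L)\}$ such that, for small $\eta$, every $u\in\mathcal C$ with $u\ge0$ on $\Theta_\eta$ satisfies $|u(\theta)|\le\varepsilon_\eta$ for $\|\theta-v\|\le\eta$.
\end{lemma}
\begin{proof}
On a fixed complex neighborhood of $v$, the function $Z$ is bounded away from zero. So all $u_\delta$ extend holomorphically there, with a common bound $M$. By Montel's theorem, the same is true of every $u\in\mathcal C$. Also $u\le0$ on $\Theta_0$.

Write $\theta(x)=v+x_1d_1+x_2d_2$, where $-d_1$ and $-d_2$ are fixed short vectors pointing from $v$ along its two edges. Choose them so that the closed unit bidisc maps into the above neighborhood, $[-1,1]^2$ maps into $\Theta$, and $[-1,0]^2$ maps into $\Theta_0$. By convexity, $\Theta_0\subset\theta((-\infty,0]^2)$. Hence $\dist(\theta(x),\Theta_0)\ge c\max\{x_1,x_2\}$ for real $x$.

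For small $\eta$, the function $u(\theta(x))/M$ therefore satisfies \eqref{eq:signs} with $e^{-\ell}=L\eta$. Points within $\eta$ of $v$ have $|x_i|\le C\eta$. Apply Lemma~\ref{lem:upper} with $\ell=L-\log L$ and $r=C/L$.
\end{proof}

\begin{lemma}\label{lem:separate}
Let $\mathcal S\subset\mathcal C$ be non-empty, closed and convex, and let $t\in\R$. If $\min_{\Theta_\eta}u<t$ for every $u\in\mathcal S$, then some finitely supported prior $\Lambda_1$ on $\Theta_\eta$ satisfies $\sup_{u\in\mathcal S}\int u\,d\Lambda_1<t$.
\end{lemma}
\begin{proof}
In $C(\Theta_\eta)$, the restrictions of members of $\mathcal S$ form a compact convex set. It is disjoint from the closed convex set $\{f:f\ge t\}$. Strict separation gives a non-zero signed measure $\nu$ with $\sup_{\mathcal S}\int u\,d\nu<\inf_{f\ge t}\int f\,d\nu$. The infimum is finite, so $\nu\ge0$. After normalizing $\nu$ to a probability measure, the infimum equals $t$. By equicontinuity, moving the mass of $\nu$ to a sufficiently fine finite net preserves the strict inequality.
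\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}, part i)]
Moving a distance $\eta$ from $v$ along an outer normal gives a point of $\Theta_\eta$. By Lemma~\ref{lem:flat}, every $u\in\mathcal C$ is either negative somewhere on $\Theta_\eta$ or at most $\varepsilon_\eta$ at that point. Apply Lemma~\ref{lem:separate} with $\mathcal S=\mathcal C$ and $t=2\varepsilon_\eta$, and use \eqref{eq:major}.
\end{proof}

For part ii), we need to turn polynomials into power functions. Fix an interval of length $w$ and an integer $D\ge2$. The convolution of $D+2$ uniform densities on intervals of length $w/(D+2)$ can be translated into the fixed interval. It is of class $C^D$, and its $j$th derivative is bounded by $(2(D+2)/w)^{j+1}$ for $j\le D$. Let $\beta$ be this density or, in two dimensions, a product of two such densities. For a polynomial $P$ of degree at most $D$, integration by parts gives
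\begin{equation}\label{eq:realize}
\int[P(-\partial)\beta](y)\,e^{\theta\cdot y}\,dy=P(\theta)\widehat\beta(\theta),\qquad\widehat\beta(\theta):=\int\beta(y)e^{\theta\cdot y}\,dy .
\end{equation}
On bounded real sets, $\widehat\beta\ge c$ uniformly in $D$. If $P$ is moderate and $D=O(L)$, then $\|P(-\partial)\beta\|_\infty\le e^{O(L\log L)}$.

\begin{proof}[Proof of Theorem~\ref{thm:gain}, part ii) and the limit]
Write $\Theta_0=\{\ell_1\le0,\dots,\ell_n\le0\}$, with one affine function per edge in cyclic order. Scale them so that $|\ell_i|\le1/2$ on $\Theta$, and put $\ell_{n+1}=\ell_1$ and $m=\max_i\ell_i$.

Let $\theta^\circ$ be an interior point of $\Theta_0$. For $\theta\in\Theta\setminus\Theta_0$, moving a fraction $m(\theta)/(m(\theta)-m(\theta^\circ))$ of the way to $\theta^\circ$ gives a point of $\Theta_0$. Hence $m\ge2c_1\eta$ on $\Theta_\eta$ for a constant $c_1>0$.

Each point of $\Theta$ has a neighborhood and an index $i$ such that
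\begin{equation}\label{eq:cover}
\max\{\ell_i,\ell_{i+1}\}\ge m/2
\end{equation}
at all points of the neighborhood outside $\Theta_0$. At an exterior point, take $i$ attaining the maximum. At a boundary point, take $i$ so that $\ell_i,\ell_{i+1}$ include all active constraints. At an interior point, the condition is vacuous. So there is a continuous partition of unity $\psi_1,\dots,\psi_n$ on $\Theta$ such that \eqref{eq:cover} holds wherever $\psi_i>0$ outside $\Theta_0$.

Choose $\rho$ so small that the sets $\{|\ell_i|<\rho,\ |\ell_{i+1}|<\rho\}$ are disjoint. Fix $\varepsilon>0$, and take $\gamma,A,E$ from Lemma~\ref{lem:construct} with $c_1\eta$ in place of $\eta$. Choose polynomials $\chi_i$, independent of $\eta$, with $\psi_i\le\chi_i\le\psi_i+\gamma/(2n)$ on $\Theta$. Put $A^{(i)}=A(\ell_i,\ell_{i+1})$ and $E^{(i)}=E(\ell_i,\ell_{i+1})$. Then
\[
P=\Big(\sum_{i=1}^n\chi_i\frac{A^{(i)}}{E^{(i)}}\Big)\prod_{i=1}^nE^{(i)}
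\]
is a moderate polynomial, and $P\le0$ on $\Theta_0$.

On $\Theta_\eta$, each ratio is at least $-1$, and it is at least $\gamma$ when $\psi_i>0$. So the sum is at least $\gamma/2$. By the choice of $\rho$, the second bound in Lemma~\ref{lem:construct}\,ii) applies to all but at most one of the factors $E^{(i)}$. Therefore
\[
P\ge\exp\{-(c_*+n\varepsilon+o(1))L^2\}\qquad\text{on }\Theta_\eta .
\]

Take $\beta$ supported in a fixed square on which $h\ge c$. Set $\delta=\alpha+\kappa\,[P(-\partial)\beta]/h$ on this square and $\delta=\alpha$ elsewhere. With $\kappa=e^{-CL\log L}$, the rule takes values in $[0,1]$. By \eqref{eq:realize},
\[
p(\theta;\delta)=\alpha+\kappa P(\theta)\widehat\beta(\theta)/Z(\theta).
\]
Thus $\delta\in\Delta_\alpha$, and letting $\varepsilon\to0$ sufficiently slowly proves part ii). Since $g$ is increasing and $g'(\alpha)>0$, we get $V(\eta)\ge\exp\{-(c_*+o(1))L^2\}$. Part i) gives the matching upper bound.
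\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lfd}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the prior.} Choose an axis-parallel square $B\subset\Theta_0$ of half-side $\eta_1=c\eta$, all of whose points are within $\eta$ of $v$. Let $\mathcal S$ consist of those $u\in\mathcal C$ whose average over $B$ is at most $-2\varepsilon_\eta$. This set is closed and convex, and it contains $u_\delta$ for $\delta\equiv0$. By Lemma~\ref{lem:flat}, every member of $\mathcal S$ is negative somewhere on $\Theta_\eta$. Lemma~\ref{lem:separate} and \eqref{eq:major} give a finitely supported prior with $J(\delta;\Lambda_1)<0$ whenever $u_\delta\in\mathcal S$.

It remains to show that a $k$-threshold rule $\delta\in\Delta_\alpha$ with $u_\delta\notin\mathcal S$ has $k>c_0L$.

\emph{Step 2: the power is nearly constant on a large complex set.} Translate the parameter and the observation so that $B$ is centered at $0$. Let $\phi$ be the standard bivariate normal density, and put
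\[
P(\theta)=p(\theta;\delta)-\alpha=\int(\delta(y)-\alpha)\phi(y-\theta)\,dy .
\]
This function is entire. Its maximum modulus $M(r)$ on the bidisc of radius $r$ is at most $e^{r^2}$.

On $B$ we have $-1\le P\le0$, and so $|P|\le C|u_\delta|$. The average of $|P|$ over $B$ is thus at most $C\varepsilon_\eta$. After rescaling $B$ to a unit square, $P$ is still $1$-Lipschitz. The average is therefore at least $c(\sup_B|P|)^3$, and $\sup_B|P|\le C\varepsilon_\eta^{1/3}$.

By the two-constants theorem \cite[Section~4.3]{Ransford}, there is an absolute $\omega\in(0,1)$ with the following property. A holomorphic function bounded by $2$ on $\{|\zeta|<2\}$ and by $\tau\le1$ on $[-1,1]$ is bounded by $2\tau^\omega$ on $\{|\zeta|\le1\}$. Applying this in each variable in turn, at scale $\eta_1$, gives $M(\eta_1)\le e^{-c_2L^2}$ for a constant $c_2>0$.

Let $R^2=c_2L/(16e^2)$. Apply the three-circles theorem along complex lines through the origin, with radii $\eta_1$, $2R$ and $2eR$. For small $\eta$, we obtain
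\begin{equation}\label{eq:large}
\log M(2R)\le-\frac{c_2L^2}{\log(2eR/\eta_1)}+4e^2R^2\le-\frac{c_2L}4 .
\end{equation}

\emph{Step 3: counting thresholds.} For $a\in[-R,R]^2$, let $w_a(y)=(\delta(y)-\alpha)\phi(y-a)$. Because $\delta\in\{0,1\}$,
\[
\|w_a\|_2^2\ge c_3:=\min\{\alpha,1-\alpha\}^2/(4\pi).
\]
Its Fourier transform satisfies
\[
\Big|\int w_a(y)e^{i\xi\cdot y}\,dy\Big|=e^{-\|\xi\|^2/2}|P(a+i\xi)| .
\]
By \eqref{eq:large}, the frequencies in $[-R,R]^2$ contribute $o(1)$ to $\|w_a\|_2^2$, uniformly in $a$.

Let $t$ be uniform on $[-2/R,2/R]$, and let $e_1,e_2$ be the coordinate vectors. If $|\xi_j|\ge R$, then $\mathbb E_t|e^{it\xi_j}-1|^2\ge1$. Plancherel's theorem gives
\begin{equation}\label{eq:energy}
\sum_{j=1}^2\mathbb E_t\|w_a(\cdot+te_j)-w_a\|_2^2\ge c_3-o(1).
\end{equation}
On the other hand,
\[
\|w_a(\cdot+te_j)-w_a\|_2^2\le2\int|\delta(y+te_j)-\delta(y)|\,\phi(y-a)^2\,dy+Ct^2 .
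\]
Take $j=1$. On each horizontal line, $\delta(y+te_1)\ne\delta(y)$ on a set of length at most $k|t|$. The average of $\phi(y-a)^2$ over $a_1\in[-R,R]$ is at most $(C/R)e^{-(y_2-a_2)^2}$. So the right-hand side, averaged over $a$, is at most $C(k+1)/R^2$. The case $j=2$ is symmetric. Comparison with \eqref{eq:energy} yields $k+1\ge cR^2$, and hence $k>c_0L$ for a suitable $c_0$ and all small $\eta$.
\end{proof}

We use two classical facts about exponential sums \cite[Part~V, Problems~75 and~77]{PS}. Let $\lambda_1<\dots<\lambda_m$. A non-zero sum $\sum_ia_ie^{\lambda_iy}$ has at most as many real zeros as the sequence $(a_i)$ has sign changes. A sum $\sum_iq_i(y)e^{\lambda_iy}$ with non-zero real polynomials $q_i$ has at most $\sum_i(\deg q_i+1)-1$ real zeros.

\begin{proof}[Proof of Corollary~\ref{cor:lfd}]
Suppose that $\widetilde\Lambda_0$ has $m<\infty$ support points. The supports of $\Lambda_1$ and $\widetilde\Lambda_0$ are disjoint, so \eqref{eq:SDG} is a non-zero real-analytic function of $y$. Thus $\delta^*$ agrees almost everywhere with the indicator that \eqref{eq:SDG} is positive. On an axis-parallel line, \eqref{eq:SDG} is a positive function times an exponential sum with at most $m$ negative coefficients. It either vanishes identically or has at most $2m$ zeros. The indicator is therefore an optimal $2m$-threshold rule. Its gain is non-negative, so $2m>c_0L$ by Theorem~\ref{thm:lower}.
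\end{proof}

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

The first step uses Newman's polynomials \cite{Newman} in the manner of \cite{BRS}. The third removes randomization, in the spirit of \cite{DWW}, while controlling the number of intervals. Here $\phi$ is the scalar standard normal density, and $K$ is chosen so that $\Theta\subset[-K,K]^2$.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
\emph{Step 1: a rational function for each coordinate.} Let $[a,b]$ be one of the two intervals whose product is $\Theta_0$. Put $x(t)=c(t-a)(t-b)$, with $|x|\le1/2$ on $[-K,K]$. Choose $n=O(L)$, $n\ge1$, so that $x(t)\ge2^{1-n}$ whenever $\dist(t,[a,b])\ge\eta/\sqrt2$. Define
\[
\Pi(s)=\prod_{i=0}^n(s+2^{-i})^2,\qquad A=\Pi(2^{-n}-x),\qquad B=A+\Pi(x-2^{-n}),\qquad r=A/B .
\]
The polynomials $A(t)$ and $B(t)$ are moderate. For $2^{-n}\le s\le1$, every factor of $\Pi(-s)/\Pi(s)$ is at most $1$, and one is at most $1/9$. Hence $0\le r\le1$ on $[-K,K]$, with $r\ge0.9$ on $[a,b]$ and $r\le0.1$ at distance at least $\eta/\sqrt2$ from $[a,b]$. Also
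\begin{equation}\label{eq:B}
B\ge(|x-2^{-n}|+2^{-n})^{2n+2}\ge|x|^{2n+2}.
\end{equation}
Writing $r_1,r_2$ for the functions attached to the two coordinates, we get
\begin{equation}\label{eq:r}
1-2r_1(\theta_1)r_2(\theta_2)\le-0.62\ \text{ on }\Theta_0,\qquad1-2r_1(\theta_1)r_2(\theta_2)\ge0.8\ \text{ on }\Theta_\eta .
\end{equation}

\emph{Step 2: the table and randomized quantizers.} Fix an integer $q\ge3$ such that $q\alpha$ is an integer. Let $M$ be the $q\times q$ circulant matrix whose first row consists of $q\alpha$ ones followed by zeros. All row and column averages equal $\alpha$. The eigenvalues $(1-e^{\pm2\pi i\alpha})/(1-e^{\pm2\pi i/q})$ are non-zero, so $M$ has rank at least two on the subspace of zero-sum vectors. We can therefore fix real zero-sum vectors $u_1,v_1,u_2,v_2$ with
\begin{equation}\label{eq:table}
(u_1+s_1v_1)^\top M(u_2+s_2v_2)=1-2s_1s_2\qquad(s_1,s_2\in\R).
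\end{equation}
Again work with one coordinate and drop its index. Define the $\R^q$-valued function
\[
w(y)=\mathbf1/q+\kappa\,[(Bu+Av)(-\partial)\beta](y)/\phi(y),\qquad\kappa=e^{-C_0L\log L}.
\]
Its entries sum to $1$, and they are at least $1/(2q)$ if $C_0$ is large enough. By \eqref{eq:realize},
\begin{equation}\label{eq:mean}
\int w(y)\phi(y-t)\,dy=\mathbf1/q+\kappa\,\mu(t)B(t)\big(u+r(t)v\big),
\end{equation}
where $\mu(t)=e^{-t^2/2}\widehat\beta(t)\ge c$ on $[-K,K]$.

\emph{Step 3: deterministic quantizers.} Let $N=\lceil C_1L\rceil$, with $C_1>C_0$ so large that $N\ge2n+2$. Let $\mathcal F$ be the span of $y^j\phi(y-a)$ and $y^j\phi(y-b)$ for $0\le j<N$, and put $f_*=y^N\phi(y-a)$. Minimize
\[
\int\Big[\max_{1\le l\le q}(lf_*+f_l)-\sum_{l=1}^qw_lf_l\Big]dy
\]
over $f_2,\dots,f_q\in\mathcal F$, with $f_1=0$. The integrand is at least $\max_l|f_l|/(2q)-q|f_*|$. The objective is thus coercive on a finite-dimensional space, and a minimizer exists.

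At the minimizer, let $S_l$ be the set where $l$ is the smallest maximizing index. Any two of the functions $lf_*+f_l$ agree at no more than $2N$ points, by the second fact on exponential sums in Appendix~\ref{app:lower}. So the partition $(S_l)$ has at most $q^2N$ cut points. Ties have measure zero, and we may differentiate under the integral. This gives
\[
\int(\mathbf1_{S_l}-w_l)f\,dy=0\qquad(f\in\mathcal F)
\]
for $l\ge2$, and hence also for $l=1$ by summation.

The entire function $e_l(t)=\int(\mathbf1_{S_l}-w_l)\phi(y-t)\,dy$ therefore vanishes to order at least $N$ at $a$ and at $b$. It satisfies $|e_l(t)|\le e^{|t|^2/2}$. Apply the maximum principle to $e_l/x^N$ on $|t|\le\sqrt N$, and use \eqref{eq:B}. Uniformly on $[-K,K]$,
\[
|e_l(t)|\le(C/N)^N|x(t)|^N=o(\kappa B(t)).
\]
By \eqref{eq:mean}, the probabilities of $S_1,\dots,S_q$ under mean $t$ form the vector
\[
\mathbf1/q+\kappa\,\mu(t)B(t)\big(u+r(t)v+o(1)\big),
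\]
whose second term has zero sum.

\emph{Step 4: the rule.} Set $\delta(y)=M_{ll'}$ when $y_1$ lies in cell $l$ of the first partition and $y_2$ lies in cell $l'$ of the second. This is a $k$-threshold rule with $k=O(L)$. The coordinates are independent, and $M$ has constant row and column sums. Hence \eqref{eq:table} gives, uniformly on $\Theta$,
\[
p(\theta;\delta)-\alpha=\big(1-2r_1(\theta_1)r_2(\theta_2)+o(1)\big)\prod_{i=1}^2\kappa\,\mu_i(\theta_i)B_i(\theta_i).
\]
The product is positive, and \eqref{eq:r} completes the proof.
\end{proof}

\end{document}
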